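\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\TVD}{\mathrm{TVD}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}

\title{The Optimal Degree for Fooling Symmetric Functions\\ of Balanced Labels with a Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label the vertices of a $D$-regular graph with $p$ symbols, each used equally often. We ask how closely the histogram of labels along a random walk can match that of independent samples, when one graph must work for every such labeling and every walk length. For fixed $p$ and even $D\ge4$, as the number of vertices grows, we show that the best possible total variation distance is
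\[
\Theta\Big(\min\Big\{1,\ \frac{p^{2/3}}{D}+\sqrt{\frac{\log p}{D}}\Big\}\Big),
\]
with absolute constants. Random regular graphs attain this bound, and no graph does better. The optimal degree for a small constant error is therefore $\Theta(p^{2/3})$. Earlier bounds go through the second eigenvalue $\lambda$, which cannot account for this, since some graphs with $\lambda=O(D^{-1/2})$ still fail at degree about $p/2$. The upper bound combines a Krawtchouk smoothing estimate with a cancellation theorem for labeled paths in a random regular graph. The lower bound finds a sticky labeling in every graph. Our graphs are not explicit.
\end{abstract}

\section{Introduction}

An expander is a sparse regular graph whose walk matrix has all nontrivial eigenvalues at most some small $\lambda$ in absolute value. Expanders are useful in derandomization because a random walk on one is a cheap substitute for independent samples. On a graph with $N$ vertices and degree $D$, each new sample costs $\log_2D$ random bits instead of $\log_2N$, and the samples still obey a Chernoff bound \cite{Gil98}.

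A recent line of work asks for more than a tail bound. Label the vertices with $p$ symbols and record how often each symbol appears along the walk. The goal is for this histogram to be close in total variation distance (TVD) to the histogram of independent samples. Equivalently, the walk should fool every symmetric function of the labels. Guruswami and Kumar \cite{GK21} proved this for the two-state sticky walk. Cohen, Peri and Ta-Shma \cite{CPT21} and Cohen, Minzer, Peleg, Potechin and Ta-Shma \cite{CMPPT22} treated binary labels on general expanders. Golowich and Vadhan then handled larger alphabets.

\medskip
\emph{Fooling symmetric functions \cite{GV22}.} On a $\lambda$-expander labeled with $p$ symbols, the rarest of which has frequency $\min f$, the TVD is at most $(p/\min f)^{O(p)}\lambda$ for every walk length.
\medskip

They asked whether this dependence on the alphabet is necessary. Anand and Umans \cite{AU23} approached the question by looking for particular graphs that do better, and studied the count of one symbol in a $p$-state sticky walk. Jeronimo, Mittal and Roy \cite{JMR25} improved the bound for balanced labelings to $O(p\lambda)$, and to $O(\sqrt p\,\lambda)$ for Cayley graphs over $\mathbb Z_p$. On Ramanujan graphs, their general bound gives a small constant error at degree $O(p^2)$.

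The cost of a walk is set by its degree, so we take the search for better graphs to its end. \emph{What is the smallest error that any large graph of degree $D$ can achieve?}

Eigenvalues do not answer this question. Let $p$ be large and let $D$ be even with $p^{2/3}\le D\le p/2$. There is a simple $D$-regular graph $G_0$ on $p$ vertices with $\lambda=O(D^{-1/2})$ \cite{TY19}, and its large random lifts satisfy a bound of the same order \cite{Bor20}. Label a lift by its covering map. The symmetric test that asks whether two labels are adjacent in $G_0$ then has advantage $1-D/p\ge1/2$.

We show that typical graphs do polynomially better, and that they are optimal. Write $\TVD_t(G,\val)$ for the distance between the two histograms when the walk has $t$ vertices and the labeling is $\val$. Put
\[
\delta(p,D)=\frac{p^{2/3}}{D}+\sqrt{\frac{\log p}{D}}.
\]

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Fix $p\ge2$ and an even $D\ge4$, and let $G$ be a random $D$-regular graph on $N$ vertices. With probability tending to $1$ as $N\to\infty$,
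\[
\TVD_t(G,\val)\le C\,\delta(p,D)
\]
holds simultaneously for all $t\ge1$ and all labelings with $\min f\ge1/(2p)$.
\end{theorem}

The labeling may depend on the graph, and $t$ may be much larger than $N$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix $p\ge2$ and $D\ge1$, and let $N$ be large enough in terms of $p$ and $D$. For every $D$-regular graph $G$ on $N$ vertices, there are a balanced labeling with $p$ symbols and a length $t$ such that
\[
\TVD_t(G,\val)\ge c\min\{1,\delta(p,D)\}.
\]
\end{theorem}

Solving for $D$ in the two theorems gives the optimal degree.

\begin{corollary}
Let $p\ge2$ and $0<\varepsilon<c$. The least $D$ for which arbitrarily large $D$-regular graphs have error at most $\varepsilon$, for all balanced labelings with $p$ symbols and all walk lengths, is
\[
\Theta\Big(\frac{p^{2/3}}{\varepsilon}+\frac{\log p}{\varepsilon^2}\Big).
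\]
\end{corollary}

The exponent $2/3$ comes from stars. In any graph we can pack disjoint stars and give each star a single label. About once in $D$ steps, the walk passes through the center of a star and reads one label three times in a row. Independent samples rarely contain a triple until there are about $p^{2/3}$ of them. Theorem~\ref{thm:upper} says that on a random graph no balanced labeling is substantially worse, apart from the term $\sqrt{(\log p)/D}$ that is already visible on a single edge.

The closest earlier results beyond the eigenvalue bound concern two vertices. Gavinsky and Pudl\'ak \cite{GP14} showed that random graphs make the labels at the ends of an edge nearly independent, with exponentially smaller degree than spectral arguments need. A quantitative form of this is the edge--vertex entropy inequality, which goes back to counting arguments of Bollob\'as and Bowen; see \cite{BS18}, and \cite{GH17} for distant pairs in factor of i.i.d.\ processes. We use that inequality for short stretches of the walk. Applied step by step, however, it gives an error that grows with $t$.

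To remove the dependence on $t$, Section~\ref{sec:renewal} expands the histogram into connected stretches and smooths each stretch with the independent samples around it. Section~\ref{sec:random} proves that long stretches nearly cancel in a random graph, for all labelings at once. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two theorems. Section~\ref{sec:limits} shows that some condition on the label frequencies, and some lower bound on $N$, are both necessary.

\section{Preliminaries: Notation and Conventions}

Logarithms are natural. Constants are absolute unless they carry a subscript. \emph{With high probability} means with probability tending to $1$ as $N\to\infty$, all other parameters being fixed.

Graphs are undirected and may have loops and parallel edges. A $D$-regular graph has vertex set $V$ of size $N$ and a symmetric stochastic walk matrix $A$, whose entries are multiples of $1/D$. Let $J$ be the matrix with all entries $1/N$, and put
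\[
B=A-J,\qquad \lambda=\|B\|_\op,\qquad \langle u,w\rangle=\frac1N\sum_{v\in V}u(v)w(v).
\]
For a labeling $\val$ of $V$, let $f_a$ be the fraction of vertices with label $a$, and let $\min f$ be the least frequency of a label that occurs. Let $\Pi_a$ be the coordinate projection onto the vertices with label $a$. A labeling with $p$ symbols is \emph{balanced} if every class has $\lfloor N/p\rfloor$ or $\lceil N/p\rceil$ vertices.

\begin{definition}[Histogram distance]
Let $v_1,\dots,v_t$ be the random walk with a uniform starting vertex, and let $Y_i=\val(v_i)$. Its histogram is the vector $(|\{i:Y_i=a\}|)_a$. We write $\TVD_t(G,\val)$ for the total variation distance between this vector and the histogram of $t$ independent labels with law $f$.
\end{definition}

\begin{definition}[Random regular graph]
For $D=2d$, choose independent uniform permutations $\pi_1,\dots,\pi_d$ of $V$ and put $A=\frac1D\sum_{s=1}^d(\pi_s+\pi_s^{-1})$. We identify a permutation $\pi$ with the matrix that has a $1$ in each position $(u,\pi(u))$.
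\end{definition}

For $d\ge2$, a graph property that holds with high probability in this model also does so for the uniformly random simple $D$-regular graph \cite{GJKW02}. Theorem~\ref{thm:upper} therefore holds in both models. We use two further published results.

\begin{fact}[Friedman \cite{Fri08}]\label{fact:friedman}
For even $D\ge4$ and fixed $\gamma>0$, with high probability $\lambda\le(2\sqrt{D-1}+\gamma)/D$. In particular, with high probability $\lambda\le2/\sqrt D$.
\end{fact}

\begin{fact}[Bilu and Linial {\cite[Lemma 3.3]{BL06}}]\label{fact:BL}
Let $M$ be a real square matrix whose rows and columns have $\ell_1$ norm at most $2$, and let $0<\alpha\le2$. If $|\one_U^{\mathsf T}M\one_W|\le\alpha\sqrt{|U||W|}$ for all sets $U,W$, then $\|M\|_\op=O(\alpha(1+\log(2/\alpha)))$.
\end{fact}

Their lemma is stated for symmetric matrices. The form above follows by applying it to $\left(\begin{smallmatrix}0&M\\M^{\mathsf T}&0\end{smallmatrix}\right)$.

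\section{A Renewal Expansion of the Histogram}\label{sec:renewal}

This section applies to every graph and labeling. Introduce a commuting variable $x_a$ for each label. For a polynomial $F$, let $\|F\|$ be the sum of the absolute values of its coefficients, so that $\|FF'\|\le\|F\|\,\|F'\|$. Let $X$ be the diagonal matrix with entries $x_{\val(v)}$, and put
\[
\mu=\sum_af_ax_a,\qquad
H_t=\langle\one,X(AX)^{t-1}\one\rangle,\qquad
K_m=\langle\one,X(BX)^{m-1}\one\rangle,
\]
with $H_0=1$. The two histograms have generating polynomials $H_t$ and $\mu^t$, so $\TVD_t=\frac12\|H_t-\mu^t\|$. Also $K_1=\mu$, $\|H_t\|=1$ and $\|K_m\|\le2^{m-1}$.

As in \cite{CPT21,GV22}, we expand each $A$ as $J+B$. Grouping the terms by the position of the first $J$, if there is one, gives
\begin{equation}\label{eq:renewal}
H_t=\sum_{m=1}^tK_mH_{t-m}.
\end{equation}
Thus the $K_m$ are the Boolean cumulants \cite{SW97} of the sequence $H_t$.

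\begin{definition}[Smoothed norm]
Put $\|F\|_*=\sup_{s\ge0}(s+1)\|F\mu^s\|$, where $s$ ranges over integers. This satisfies the triangle inequality and $\|FF'\|_*\le\|F\|_*\|F'\|$.
\end{definition}

\begin{lemma}[A bound for all lengths]\label{lem:criterion}
For every $t$, we have $\TVD_t(G,\val)\le4e\kappa$, where $\kappa=\sum_{m\ge2}\|K_m\|_*$.
\end{lemma}
\begin{proof}
We may assume $\kappa\le1/(4e)$. Iterating \eqref{eq:renewal} and collecting the factors $K_1=\mu$ gives
\[
H_t-\mu^t=\sum_{r\ge1}\ \sum_{\substack{m_1,\dots,m_r\ge2\\ n:=t-\sum m_i\ge0}}\binom{n+r}{r}K_{m_1}\cdots K_{m_r}\,\mu^n.
\]
Give each $K_{m_i}$ a factor $\mu^s$ with $s=\lfloor n/r\rfloor$. We have $s+1\ge\max\{1,n/r\}\ge(n+r)/(2r)$ and $\binom{n+r}r\le(e(n+r)/r)^r$. So each term has norm at most $(2e)^r\prod_i\|K_{m_i}\|_*$. The total is at most $\sum_{r\ge1}(2e\kappa)^r\le4e\kappa$.
\end{proof}

We estimate smoothed norms using the orthogonality behind the multivariate Krawtchouk expansion; compare \cite{Roo01,GK21,AU23}. Put $\xi_a=x_a-\mu$. For a real function $g$ of $j$ labels, define
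\[
\Psi(g)=\EE_{y\sim f^{\otimes j}}\big[g(y)\,\xi_{y_1}\cdots\xi_{y_j}\big].
\]
The norms $\|g\|_1$ and $\|g\|_2$ are taken with respect to $f^{\otimes j}$. Note that $\Psi(1)=0$.

\begin{lemma}[Krawtchouk smoothing]\label{lem:smooth}
For $j\ge2$ and $s\ge0$,
\[
\|\Psi(g)\mu^s\|\le\min\Big\{2^j\|g\|_1,\ \binom{s+j}{j}^{-1/2}\|g\|_2\Big\}.
\]
Consequently, $\|\Psi(g)\|_*\le C_j\|g\|_1^{1-2/j}\|g\|_2^{2/j}$.
\end{lemma}
\begin{proof}
The first bound follows from $\|\xi_a\|\le2$. For the second, let $g^\circ$ be the orthogonal projection of $g$ onto the functions that have mean zero in each coordinate separately. Then $\Psi(g)=\EE[g^\circ(y)\prod_ix_{y_i}]$. Since the variables commute,
\[
\Psi(g)\mu^s=\EE_{y\sim f^{\otimes(s+j)}}\Big[\bar g(y)\prod_{i=1}^{s+j}x_{y_i}\Big],
\qquad
\bar g(y)=\binom{s+j}{j}^{-1}\sum_{|S|=j}g^\circ(y_S).
\]
The functions $g^\circ(y_S)$ are orthogonal for distinct $S$. Hence
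\[
\|\Psi(g)\mu^s\|\le\|\bar g\|_1\le\|\bar g\|_2\le\binom{s+j}j^{-1/2}\|g\|_2.
\]
For the last claim, take the geometric mean of the two bounds with weights $1-2/j$ and $2/j$, and use $\binom{s+j}j\ge(s+1)^j/j!$.
\end{proof}

\begin{lemma}\label{lem:crude}
Suppose at most $P$ labels occur. For $m\ge2$,
\[
\|K_m\|_*\le\frac{m^2}{\min f}\,\|K_m\|
\qquad\text{and}\qquad
\|K_m\|\le\lambda^{m-1}\binom{m+P}{m}^{1/2}.
\]
\end{lemma}
\begin{proof}
Since $B\one=0$ and $B$ is symmetric, $K_m$ and its first partial derivatives vanish at $(1,\dots,1)$. Expand each monomial of $K_m$ as
\[
\prod_{l=1}^mx_{y_l}=\mu^m+\sum_i\xi_{y_i}\mu^{m-1}+\sum_{i<j}\xi_{y_i}\xi_{y_j}\,\mu^{j-2}\prod_{l>j}x_{y_l}.
\]
By the vanishing just noted, the first two terms cancel when summed against the coefficients of $K_m$. Lemma~\ref{lem:smooth} with $g=\one_{\{(a,b)\}}/(f_af_b)$ gives $\|\xi_a\xi_b\|_*\le\sqrt2/\min f$. This proves the first bound.

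If every $x_a$ is a complex number of modulus one, then $X$ is unitary and $|K_m|\le\lambda^{m-1}$. By Parseval's identity, the coefficients of $K_m$ have $\ell_2$ norm at most $\lambda^{m-1}$. There are at most $\binom{m+P}m$ of them, so Cauchy--Schwarz gives the second bound.
\end{proof}

\section{Label Statistics of the Random Regular Graph}\label{sec:random}

Throughout this section, $D=2d\ge4$ is fixed. We begin with two standard facts about single edges. The second is a form of the edge--vertex entropy inequality. Both are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:edge}
Fix $p,P\ge2$. With high probability, the random graph has the following properties.
\begin{enumerate}
\item[(a)] For all $U,W\subseteq V$ of size at most $2N/p$, we have $\langle\one_U,A\one_W\rangle\le\dfrac7{p^2}+\dfrac{18\log p}{pD}$.
\item[(b)] For all $\phi,\phi':V\to[P]$, the first two vertices of the walk satisfy $I(\phi(v_1);\phi'(v_2))\le\dfrac{6\log P}{D}$, where $I$ is mutual information.
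\end{enumerate}
\end{lemma}

For longer paths we need a gain from every edge, against tests that see all the labels on the path jointly.

\begin{definition}[Path seminorm]
Given $\phi_0,\dots,\phi_k:V\to[P]$ and $h:[P]^{k+1}\to\{\pm1\}$, define a linear form on tensors of $V\times V$ matrices by
\[
Z_{\phi,h}(M_1\otimes\dots\otimes M_k)=\frac1N\sum_{u_0,\dots,u_k\in V}h\big(\phi_0(u_0),\dots,\phi_k(u_k)\big)\prod_{i=1}^kM_i(u_{i-1},u_i).
\]
Put $[\,\cdot\,]_P=\max_{\phi,h}|Z_{\phi,h}(\cdot)|$ and $\eta_P=\log D\cdot\sqrt{(\log P)/D}$.
\end{definition}

We first treat the case where each step uses its own permutations. The proof uses symmetrization, and the passage to a single graph uses decoupling. Both are classical tools \cite{dlPG99}. The main observation is that, once random signs are present, we can replace the arbitrary test $h$ by the constant $1$. What remains is a matrix product, which operator norms control.

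\begin{lemma}[Independent steps]\label{lem:layered}
Fix $k\ge1$, $P\ge2$ and $0\le d_1,\dots,d_k\le D$. Let $B_i=\frac1D\sum_{s=1}^{d_i}(\pi_{i,s}-J)$, where all the $\pi_{i,s}$ are independent uniform permutations. For every fixed $r\ge1$,
\[
\limsup_{N\to\infty}\big\|\,[B_1\otimes\dots\otimes B_k]_P\,\big\|_{L^r}\le C_k\,\eta_P^{\,k}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: introducing signs.} For each permutation $\pi=\pi_{i,s}$, choose an independent uniform involution $\tau=\tau_{i,s}$ with $\lfloor N/2\rfloor$ transpositions. Then $\EE[I-\tau]=\beta(I-J)$, where $\beta=1$ for odd $N$ and $\beta=N/(N-1)$ for even $N$. Hence
\[
\EE[\pi-\tau\pi\mid\pi]=\beta(\pi-J).
\]
Since $\beta\ge1$, Jensen's inequality lets us replace every $\pi-J$ by $\pi-\tau\pi$.

The matrix $\pi-\tau\pi$ is a sum of matrices $M_c$, one for each transposition $c=\{u,u'\}$ of $\tau$. The matrix $M_c$ has entries $+1$ at $(u,\pi(u))$ and $(u',\pi(u'))$, and entries $-1$ at $(u,\pi(u'))$ and $(u',\pi(u))$. Given $\tau$, exchanging the values $\pi(u)$ and $\pi(u')$ preserves the law of $\pi$. It negates $M_c$ and leaves the other summands unchanged. So we may take the $i$th factor to be
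\[
B_i'=\frac1D\sum_c\zeta_cM_c,
\]
where $c$ runs over the transpositions of all the $\tau_{i,s}$ and the $\zeta_c$ are independent uniform signs. Also put $B_i^+=\frac1D\sum_c\zeta_c|M_c|$, with entrywise absolute values. All rows and columns of $B_i'$ and $B_i^+$ have $\ell_1$ norm at most $2$.

\emph{Step 2: fixing the permutations.} For each $i$, both $(\pi_{i,s})_s$ and $(\tau_{i,s}\pi_{i,s})_s$ are families of independent uniform permutations. Extend each family to $D$ permutations, and apply Fact~\ref{fact:friedman} and the expander mixing lemma. With high probability, for every $i$ and all sets $U,W$,
\begin{equation}\label{eq:mix}
\sum_c\one_U^{\mathsf T}|M_c|\one_W\le C\Big(\frac{Dw^2}{N}+\sqrt D\,w\Big),\qquad w=\sqrt{|U||W|}.
\end{equation}
The seminorm never exceeds $2^k$, so the failure event contributes $o(1)$. From now on, fix permutations and involutions satisfying \eqref{eq:mix}. Only the signs are random. Put $q=2\lceil N\log P\rceil$, an even integer with $q\ge N$.

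\emph{Step 3: removing the test.} For fixed $\phi,h$, the quantity $Z=Z_{\phi,h}(B_1'\otimes\dots\otimes B_k')$ is a polynomial in the signs. Each of its coefficients is at most, in absolute value, the corresponding coefficient of
\[
Z^+=\langle\one,B_1^+\cdots B_k^+\one\rangle.
\]
Every monomial in the signs has expectation $0$ or $1$. Expanding the $q$th powers therefore gives
\[
\EE Z^q\le\EE(Z^+)^q\le\prod_{i=1}^k\EE\|B_i^+\|_\op^q.
\]
There are $P^{(k+1)N}2^{P^{k+1}}$ choices of $\phi,h$, and the $q$th root of this number is at most $e^{k+1}$ for large $N$. Thus
\begin{equation}\label{eq:product}
\big\|\,[B_1'\otimes\dots\otimes B_k']_P\,\big\|_{L^q}\le e^{k+1}\prod_{i=1}^k\big\|\,\|B_i^+\|_\op\big\|_{L^q}.
\end{equation}

\emph{Step 4: one signed matrix.} Fix $i$ and nonempty sets $U,W$. Put $a_c=\one_U^{\mathsf T}|M_c|\one_W\in[0,4]$ and $a=\sum_ca_c$. The triangle inequality and Khintchine's inequality give
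\[
\Big\|\sum_c\zeta_ca_c\Big\|_{L^q}\le\min\{a,\ 2\sqrt{qa}\}.
\]
If $w\le N/\sqrt D$, then \eqref{eq:mix} gives $a=O(\sqrt D\,w)$. Otherwise it gives $a=O(Dw^2/N)$. In both cases the minimum is $O(w\sqrt{D\log P})$. Define
\[
\alpha=\max_{U,W\ne\emptyset}\frac{|\one_U^{\mathsf T}B_i^+\one_W|}{\sqrt{|U||W|}}.
\]
The maximum is over at most $4^N\le4^q$ pairs, so $\|\alpha\|_{L^q}=O(\sqrt{(\log P)/D})$. Applying Fact~\ref{fact:BL} with $\max\{\alpha,1/D\}$ shows that each factor in the product in \eqref{eq:product} is $O(\eta_P)$. Since $q\ge r$ for large $N$, the lemma follows.
\end{proof}

\begin{theorem}[Cancellation along paths]\label{thm:paths}
Fix $k\ge1$ and $P\ge2$. With high probability, the random $D$-regular graph satisfies $[B^{\otimes k}]_P\le C_k\,\eta_P^{\,k}$.
\end{theorem}
\begin{proof}
We have
\[
B^{\otimes k}=D^{-k}\sum_{\sigma\in\{\pm1\}^k}\ \sum_{s\in[d]^k}\ \bigotimes_{i=1}^k\big(\pi_{s_i}^{\sigma_i}-J\big).
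\]
Let $F\subseteq[k]$ be the set of positions whose index $s_i$ occurs exactly once in $s$, and let $n=|F|$. Group the terms by $\sigma$, $F$ and $(s_i)_{i\notin F}$. Every index used outside $F$ occurs at least twice. So for given $\sigma$ and $F$ there are at most $k^kD^{(k-n)/2}$ groups.

Within one group, $(s_i)_{i\in F}$ ranges over the injective maps from $F$ to the indices not used outside $F$. If $n\ge1$, put each of those indices into an independent, uniformly chosen class $S_i$ with $i\in F$. An injective map satisfies $s_i\in S_i$ for all $i\in F$ with probability $n^{-n}$, and a noninjective map never does. The sum of the group is therefore $n^nD^{-(k-n)}$ times an average of tensors with factors
\[
\frac1D\sum_{s\in S_i}(\pi_s^{\sigma_i}-J)\quad(i\in F),
\qquad\qquad
\pi_{s_i}^{\sigma_i}-J\quad(i\notin F).
\]
This also holds for $n=0$, with $0^0=1$.

Condition on the permutations used outside $F$. Expand the factors outside $F$, and write each $J$ there as an average of permutation matrices. At the cost of a factor $2^{k-n}$, we may assume that these factors are fixed permutation matrices.

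A fixed permutation $\rho$ in position $i$ forces $u_i=\rho(u_{i-1})$. We eliminate $u_i$ by appending its label to the label of $u_{i-1}$ and multiplying the next factor, if there is one, by $\rho$ on the left. This preserves the law of a random factor, because $\rho(\pi-J)=\rho\pi-J$. After all eliminations there are $n$ independent factors of the form in Lemma~\ref{lem:layered}, and each label takes at most $P^{k+1}$ values. The $L^r$ norm of the resulting seminorm is at most $C_k\eta_P^{\,n}+o(1)$. For $n=0$ this is trivial.

Summing over the groups and using $D^{-1/2}\le\eta_P$ gives
\[
\limsup_{N\to\infty}\big\|[B^{\otimes k}]_P\big\|_{L^r}\le C_k'\sum_{n=0}^kD^{-(k-n)/2}\eta_P^{\,n}\le C_k''\,\eta_P^{\,k},
\]
where $C_k''$ does not depend on $r$. By Markov's inequality, the probability of exceeding $2C_k''\eta_P^{\,k}$ is at most $2^{-r}+o(1)$ for every $r$. Hence it tends to zero.
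\end{proof}

\section{Upper Bounds for the Total Variation Distance}\label{sec:upper}

We now prove Theorem~\ref{thm:upper}. Write $\delta=\delta(p,D)$. We may assume that $\delta$ is below a small absolute constant, since otherwise the theorem is trivial. In particular, $D$ is larger than any absolute constant that we need, and $p\le D^{3/2}$. Put
\[
k=50,\qquad T=\lceil D^{3/4}\rceil.
\]
Fix a graph satisfying $\lambda\le2/\sqrt D$, Lemma~\ref{lem:edge} with $P=(2p)^k$, and Theorem~\ref{thm:paths} with $P=(2p)^T$. These properties hold together with high probability, and the rest of the proof is deterministic.

Let $\val$ be a labeling with $\min f\ge1/(2p)$. Split its classes into parts of size between $n_0=\lceil N/(2p)\rceil$ and $2n_0-1$. The old histogram is a function of the new one, so the distance does not decrease. We may therefore assume that
\[
\frac1{2p}\le f_a\le\frac2p\quad\text{for every label }a.
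\]
In particular, at most $2p$ labels occur. We bound $\|K_m\|_*$ in three ranges of $m$.

\begin{lemma}[Short stretches]\label{lem:short}
For $2\le m\le k$, we have $\|K_m\|_*=O(\delta)$.
\end{lemma}
\begin{proof}
Equation \eqref{eq:renewal} can be rewritten as
\[
K_m=(H_m-\mu^m)-\mu(H_{m-1}-\mu^{m-1})-\sum_{j=2}^{m-1}K_jH_{m-j}.
\]
By induction, it suffices to prove $\|H_m-\mu^m\|_*=O(\delta)$ for $m\le k$. For $S\subseteq[m]$, let $\rho_S$ be the density of $(Y_i)_{i\in S}$ with respect to $f^{\otimes|S|}$. Expanding $H_m=\EE\prod_i(\mu+\xi_{Y_i})$ gives
\[
H_m-\mu^m=\sum_{|S|\ge2}\mu^{m-|S|}\,\Psi(\rho_S-1).
\]
Fix $S$, and write $j=|S|$ and $\rho=\rho_S$. We show that $\|\Psi(\rho-1)\|_*=O(\delta)$, using two bounds on $\rho$.

\emph{An entropy bound.} The relative entropy of $(Y_1,\dots,Y_m)$ with respect to $f^{\otimes m}$ equals $\sum_{i<m}I(Y_i;Y_{i+1},\dots,Y_m)$. In the $i$th term, condition on which permutations the walk applies after reaching $v_{i+1}$. These choices are independent of $(v_i,v_{i+1})$, so conditioning does not decrease the term. It also makes $(Y_{i+1},\dots,Y_m)$ a function of $v_{i+1}$ with at most $(2p)^k$ values. By Lemma~\ref{lem:edge}(b) and data processing,
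\begin{equation}\label{eq:entropy}
\EE_{f^{\otimes j}}[\omega(\rho)]\le\Lambda:=\frac{C\log p}{D},\qquad\text{where }\omega(x)=x\log x-x+1.
\end{equation}
We will use that $\omega(x)\ge(x-1)^2/(2\max\{1,x\})$ for all $x\ge0$, and that $\omega(x)\ge\frac14x\log x$ for $x\ge2$.

\emph{A pointwise bound.} Let $n_1,\dots,n_{j-1}$ be the gaps between consecutive elements of $S$. Since $A^n=J+B^n$, we have $\|\Pi_aA^n\Pi_b\|_\op\le\sqrt{f_af_b}+\lambda^n$. So the labels $a_1,\dots,a_j$ appear at the positions in $S$ with probability at most $\sqrt{f_{a_1}f_{a_j}}\prod_i(\sqrt{f_{a_i}f_{a_{i+1}}}+\lambda^{n_i})$. Dividing by $\prod_if_{a_i}$ gives
\begin{equation}\label{eq:pointwise}
\rho\le\prod_{i=1}^{j-1}(1+2p\lambda^{n_i}).
\end{equation}

\emph{The case $j=2$.} Here $\rho=O(1+(p\log p)/D)$. This follows from Lemma~\ref{lem:edge}(a) if the two positions are adjacent, and from \eqref{eq:pointwise} otherwise. By \eqref{eq:entropy},
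\[
\|\rho-1\|_2^2=O\Big(\frac{\log p}{D}+\frac{p\log^2p}{D^2}\Big)=O(\delta^2).
\]
Lemma~\ref{lem:smooth} finishes this case.

\emph{The case $j\ge3$.} By \eqref{eq:pointwise},
\[
\rho\le L:=\Big(p^{1/3}+\frac{4p}{\sqrt D}\Big)^{j-1}.
\]
We have enlarged $1$ to $p^{1/3}$ so that $\log L\ge\frac23\log p$, and hence $\Lambda/\log L=O(1/D)$. Split $\rho-1$ into the pieces
\[
g_0=(\rho-1)\one_{\{\rho\le2\}},\qquad g_i=(\rho-1)\one_{\{2^i<\rho\le2^{i+1}\}}\quad(1\le i\le\log_2L).
\]
By \eqref{eq:entropy}, we have $\|g_0\|_1\le\|g_0\|_2\le2\sqrt\Lambda$, so $\|\Psi(g_0)\|_*=O(\delta)$. For $i\ge1$, we have $\|g_i\|_1=O(\Lambda/i)$ and $\|g_i\|_2^2\le2^{i+1}\|g_i\|_1$. Lemma~\ref{lem:smooth} gives
\[
\|\Psi(g_i)\|_*=O\big((\Lambda/i)^{1-1/j}\,2^{i/j}\big).
\]
Since $j\le50$, these bounds grow geometrically once $i$ exceeds an absolute constant. Therefore
\[
\sum_{i\ge1}\|\Psi(g_i)\|_*
=O\Big(\Big(\frac{\Lambda}{\log L}\Big)^{1-1/j}L^{1/j}\Big)
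=O\Big(\Big(\frac{p^{1/3}}D+\frac p{D^{3/2}}\Big)^{1-1/j}\Big).
\]
Both $p^{1/3}/D=(p^{2/3}/D)^{1/2}D^{-1/2}$ and $p/D^{3/2}=(p^{2/3}/D)^{3/2}$ are $O(\delta^{3/2})$. Finally, $\frac32(1-1/j)\ge1$ for $j\ge3$, so the sum is $O(\delta)$.
\end{proof}

The last inequality is an equality exactly when $j=3$. This matches the role of triples in the lower bound.

\begin{lemma}[Intermediate stretches]\label{lem:middle}
We have $\sum_{k<m\le T}\|K_m\|_*=O(1/D)$.
\end{lemma}
\begin{proof}
The constant in Theorem~\ref{thm:paths} depends on the length of the path, so we apply that theorem to the first $k$ edges only. For $m>k$, define
\[
R_m=\langle\one,(XB)^kX(AX)^{m-k-1}\one\rangle=\sum_{j=k+1}^mK_jH_{m-j}.
\]
The equality is proved in the same way as \eqref{eq:renewal}.

Write each $A$ in $R_m$ as an average of permutation matrices, and fix those matrices. The last $m-k$ labels then form one function of the $(k+1)$st vertex. For $m\le T$, this function takes at most $P=(2p)^T$ values. Passing from label sequences to monomials cannot increase the $\ell_1$ norm, so $\|R_m\|\le[B^{\otimes k}]_P$. Since $\log P=O(D^{3/4}\log D)$,
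\[
\|R_m\|=O\big((D^{-1/8}\log^{3/2}D)^{50}\big)=O(D^{-6})\qquad(k<m\le T).
\]

We recover the $K_m$ from the $R_m$. As formal power series, \eqref{eq:renewal} says that $(\sum_tH_t)(1-\sum_mK_m)=1$. Also $\sum_{m>k}R_m=(\sum_{m>k}K_m)(\sum_tH_t)$. Multiplying by $1-\sum_mK_m$ and comparing terms of degree $m>k$ gives
\[
K_m=R_m-\sum_{j=k+1}^{m-1}R_jK_{m-j}.
\]
Put $a=\sum_{k<m\le T}\|K_m\|$ and $b=\sum_{k<m\le T}\|R_m\|=O(TD^{-6})$. Since $1+\sum_{m\le k}\|K_m\|\le2^k$, we obtain $a\le b(2^k+a)$. For large $D$ we have $b\le1/2$, so $a=O(TD^{-6})$. By Lemma~\ref{lem:crude},
\[
\sum_{k<m\le T}\|K_m\|_*\le2pT^2a=O(D^{3/2+9/4-6})=O(1/D).\qedhere
\]
\end{proof}

\begin{lemma}[Long stretches]\label{lem:long}
We have $\sum_{m>T}\|K_m\|_*=O(1/D)$.
\end{lemma}
\begin{proof}
For $m>T$, we have $\binom{m+2p}m\le(e(1+2p/m))^m\le(3eD^{3/4})^m$. For large $D$, Lemma~\ref{lem:crude} then gives
\[
\|K_m\|\le\sqrt D\,(12eD^{-1/4})^{m/2}\le\sqrt D\,2^{-m}.
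\]
By the same lemma, the sum is at most $2p\sqrt D\sum_{m>T}m^22^{-m}=O(1/D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemmas~\ref{lem:short}, \ref{lem:middle} and~\ref{lem:long} give $\sum_{m\ge2}\|K_m\|_*=O(\delta)$. Now apply Lemma~\ref{lem:criterion}.
\end{proof}

\section{Lower Bounds from Sticky Labelings}\label{sec:lower}

In this section $G$ is an arbitrary $D$-regular graph. We construct random labelings and then balance them. Every $o(1)$ is uniform over $G$.

\begin{lemma}[Balancing]\label{lem:balance}
Fix $p,D,t$. Consider a random labeling $V\to[p]$ in which each label is uniform, and any two vertices at distance more than $2$ have independent labels. Suppose a symmetric test accepts $t$ independent uniform labels with probability $a_0$. Suppose also that it accepts the walk with probability at least $a_0+\gamma$, on average over the labeling. Then some balanced labeling has $\TVD_t\ge\gamma-o(1)$.
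\end{lemma}
\begin{proof}
Each frequency has mean $1/p$ and variance at most $(D+1)^2/N$. So we can balance the labeling by changing an expected $o(1)$ fraction of the labels. Each vertex of the walk is uniform, so the average acceptance probability changes by $o(1)$. Under a balanced labeling, independent vertices are accepted with probability $a_0+o(1)$. The claim follows by averaging.
\end{proof}

The next lemma says that forcing some labels to agree does not make a triple less likely. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:glue}
Let $3\le t\le p^{2/3}/48$. Partition $[t]$ into blocks and give each block an independent uniform label from $[p]$. Let $a$ be the probability that some label occupies at least three positions, and let $a_0$ be its value when all blocks are singletons. Then $a_0\le1/2$ and $a\ge a_0$.
\end{lemma}

\begin{lemma}[Stars]\label{lem:stars}
If $p^{2/3}\ge144$ and $N$ is large, then some balanced labeling and some $t$ satisfy $\TVD_t=\Omega(\min\{1,p^{2/3}/D\})$.
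\end{lemma}
\begin{proof}
Make each vertex a \emph{center} independently with probability $\beta=1/(10D)$. Each center starts a cluster. A vertex that is not a center, and is adjacent to exactly one center, joins that center's cluster. Every remaining vertex forms a cluster by itself. Give each cluster an independent uniform label. Clusters have diameter at most $2$, so Lemma~\ref{lem:balance} applies.

Take $t=\min\{\lfloor p^{2/3}/48\rfloor,3D\}\ge3$, and let the test accept when some label occurs at least three times. Fix any path $v_1,\dots,v_t$. We claim that, with probability at least $(t-2)/(40D)$, three of its positions lie in one cluster.

This is immediate if some vertex occurs three times. Otherwise, there are at least $(t-2)/2$ distinct vertices among $v_2,\dots,v_{t-1}$. Choose one position $i\in\{2,\dots,t-1\}$ for each of them. Let $E_i$ be the event that $v_i$ is the only center among the vertices of the path and the neighbors of $v_{i-1}$ and $v_{i+1}$. These events are disjoint, and
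\[
\Pr[E_i]\ge\beta(1-\beta)^{t+2D}\ge\frac\beta2=\frac1{20D}.
\]
On $E_i$, the vertices $v_{i-1},v_i,v_{i+1}$ lie in one cluster. This proves the claim.

Given the clusters, the test accepts with probability at least $a_0$ by Lemma~\ref{lem:glue}. It accepts with probability $1$ when three positions share a cluster. Its overall acceptance probability is thus at least
\[
a_0+(1-a_0)\frac{t-2}{40D}\ge a_0+\frac{t}{240D}.
\]
Average over the path and apply Lemma~\ref{lem:balance}.
\end{proof}

For the other term we round local Gaussian averages, a familiar device on sparse graphs (compare \cite{CGHV15}).

\begin{lemma}[One edge]\label{lem:gauss}
If $N$ is large, then some balanced labeling satisfies $\TVD_2=\Omega(\min\{1,\sqrt{(\log p)/D}\})$.
\end{lemma}
\begin{proof}
Let $(z_v)_{v\in V}$ be independent standard Gaussians, and put $\Gamma_u=z_u+\sum_v\sqrt{A(u,v)}\,z_v$. Each $\Gamma_u$ has variance at most $4$. For distinct adjacent $u,v$, the covariance of $\Gamma_u$ and $\Gamma_v$ is at least $2\sqrt{A(u,v)}\ge2/\sqrt D$. Their signs therefore agree with probability at least
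\[
\frac12+\frac1\pi\arcsin\frac1{2\sqrt D}\ge\frac12+\frac1{2\pi\sqrt D}.
\]
Take $\ell=\lfloor\log_2p\rfloor$ independent copies, so that each vertex receives a vector of $\ell$ signs. Identify these vectors with $2^\ell$ of the labels. Independently, each vertex keeps its sign vector with probability $2^\ell/p\ge1/2$, and otherwise takes a uniformly random one of the remaining labels. Lemma~\ref{lem:balance} applies to this labeling.

The test accepts when both labels are sign vectors and they agree in more than $\ell/2$ places. Put $b(x)=\Pr[\mathrm{Bin}(\ell,x)>\ell/2]$. This function is increasing. By Stirling's formula,
\[
b'(x)=\ell\Pr[\mathrm{Bin}(\ell-1,x)=\lfloor\ell/2\rfloor]=\Omega(\sqrt\ell)
\qquad\text{for }\tfrac12\le x\le\tfrac12+\tfrac1{4\sqrt\ell}.
\]
On every edge, including a loop, the acceptance probability exceeds that for independent uniform labels by at least
\[
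\frac14\Big(b\Big(\frac12+\frac1{2\pi\sqrt D}\Big)-b\Big(\frac12\Big)\Big)=\Omega\big(\min\{1,\sqrt{\ell/D}\}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $p^{2/3}\ge144$, take the larger of the bounds in Lemmas~\ref{lem:stars} and~\ref{lem:gauss}. Otherwise $\delta(p,D)=O(\sqrt{(\log p)/D})$, and Lemma~\ref{lem:gauss} suffices.
\end{proof}

\section{Proof Strengths and Limitations}\label{sec:limits}

The lower bound was proved one path at a time. It therefore holds for any distribution on paths of $G$ whose individual vertices are uniform, including the non-backtracking walk.

The upper bound needs some condition on the frequencies. Let $G$ be simple with $D\ge2$. Label the clusters of Lemma~\ref{lem:stars} with $\lfloor p/2\rfloor$ symbols, and replace the label $a$ of each center by a new symbol $a^*$. Take $t=\lfloor D/2\rfloor+2$, and accept when some $a$ and $a^*$ both occur. The walk has at least $(t-2)/2$ distinct interior vertices in expectation, so the events $E_i$ give acceptance probability at least $1/120$. Independent vertices are accepted with probability at most $t^2\beta/\lfloor p/2\rfloor+o(1)=O(D/p)$. So if arbitrarily rare labels are allowed, every large simple graph needs $D=\Omega(p)$ to reach a small constant error.

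The graph must also be large. Suppose every frequency is $1/p$. The walk produces at most $ND^t$ histograms, and each has probability at most $(t/p)^t$ under independent sampling. For $t=\lfloor p/(eD)\rfloor\ge1$, this gives $\TVD_t\ge1-Ne^{-t}$. Thus error $1/2$ at degree $O(p^{2/3})$ requires $\log N=\Omega(p^{1/3})$. We have not estimated how large $N$ must be in Theorem~\ref{thm:upper}, and we have not optimized the constants.

Two questions remain open. First, our theorems determine the worst case over all walk lengths, and we do not know the optimal error at each individual length. Second, Theorem~\ref{thm:upper} uses a random graph. We do not know a deterministic construction with a small constant error and degree $O(p^{1-\gamma})$ for any fixed $\gamma>0$.

\appendix
\section{Appendix: Technical Lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
(a) The number of sets of size at most $2N/p$ is at most
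\[
p^{2N/p}(1+1/p)^N\le\exp(4N(\log p)/p).
\]
Fix two such sets, and let $e_s(U,W)=|\{u\in U:\pi_s(u)\in W\}|$. This variable is hypergeometric with mean at most $4N/p^2$. Its exponential moment is at most that of the corresponding binomial variable \cite{Hoe63}, so $\EE\exp(e_s(U,W))\le\exp(7N/p^2)$. By independence and Markov's inequality,
\[
\Pr\Big[\sum_{s=1}^de_s(U,W)\ge\frac{7dN}{p^2}+\frac{9N\log p}{p}\Big]\le\exp(-9N(\log p)/p).
\]
Take a union bound over $U,W$, and use
\[
\langle\one_U,A\one_W\rangle=\frac1{ND}\sum_s\big(e_s(U,W)+e_s(W,U)\big).
\]

(b) Fix $\phi,\phi'$, with class sizes $n_a$ and $n_b'$. Let $I_s$ be the mutual information of $(\phi(u),\phi'(\pi_s(u)))$ for uniform $u$. A uniform permutation produces a given table of counts $(n_{ab})$, with these margins and with mutual information $I$, with probability
\[
\frac{\prod_an_a!\,\prod_bn_b'!}{N!\,\prod_{a,b}n_{ab}!}\le(N+1)^{2P}e^{-NI}.
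\]
The inequality is the usual entropy estimate for multinomial coefficients. There are at most $(N+1)^{P^2}$ tables for each $s$, so
\[
\Pr\Big[\sum_{s=1}^dI_s>3\log P\Big]\le(N+1)^{d(P^2+2P)}P^{-3N}.
\]
By a union bound over the $P^{2N}$ pairs $(\phi,\phi')$, with high probability $\sum_sI_s\le3\log P$ for all of them. Exchanging $\phi$ and $\phi'$ gives the same bound for the inverse permutations. The law of $(\phi(v_1),\phi'(v_2))$ is the average of these $D$ joint laws, and they all have the same marginals. Convexity of relative entropy gives the bound $6(\log P)/D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
A union bound gives $a_0\le t^3/(6p^2)\le1/2$. If some block has size at least three, then $a=1$. So suppose there are $j\ge1$ blocks of size two and $n=t-2j$ singletons. Let $z\ge1/2$ be the probability that $n$ independent labels contain no triple.

If the singletons contain no triple, they use at least $n/2$ distinct labels. To avoid a triple, the $j$ pairs must avoid those labels and each other. Since $n+j-1\ge t/2-1\ge t/6$,
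\[
1-a\le z\prod_{i=0}^{j-1}\Big(1-\frac{n/2+i}{p}\Big)\le ze^{-x},\qquad x=\frac{jt}{12p}.
\]
When all blocks are singletons, at most $jt^2$ triples of positions meet the last $2j$ positions. Hence
\[
1-a_0\ge z-\frac{jt^2}{p^2}\ge z\Big(1-\frac{2jt^2}{p^2}\Big).
\]
Finally, $2jt^2/p^2\le t^3/p^2\le1/2$, and $2jt^2/p^2=24xt/p\le x/2$. Therefore $2jt^2/p^2\le\frac12\min\{1,x\}\le1-e^{-x}$, which gives $1-a\le1-a_0$.
\end{proof}

\end{document}
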